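\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\def\a{\alpha}
\def\b{\beta}
\def\d{\delta}
\def\e{\varepsilon}
\def\p{\varphi}
\def\s{\sigma}
\def\R{\mathbb{R}}
\def\eop{\hfill$\Box$\par\medskip}
\newcommand{\st}[1]{\par\medskip\noindent{\bf #1}\ }

\title{Sharp regularity of the noise fields for recursive optimal control and H-J-B equations on compact Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider recursive optimal control of a possibly degenerate Stratonovich equation on a compact Riemannian manifold, with Lipschitz drift and Lipschitz cost data. If the control enters the drift but not the noise, we prove that noise fields of class $C^{1,1/2}$ suffice for the dynamic programming principle and for the value function to be the unique viscosity solution of the H-J-B equation. The corresponding class is $C^{1,1}$ if the noise is controlled, and $C^1$ if only the cost is controlled. The exponents $1/2$ and $1$ are optimal: below them there are examples on tori in which comparison fails and no continuous viscosity solution exists.

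\medskip\noindent\textit{Keywords:} Dynamic programming; Stratonovich equation; Viscosity solution; Critical regularity.
\end{abstract}

\section{Introduction}

In a recursive control problem the cost is the initial value of a backward stochastic differential equation (BSDE); see El Karoui, Peng and Quenez \cite{EPQ}. For state equations in $\R^n$ with Lipschitz It\^o coefficients, Peng \cite{Peng} proved the dynamic programming principle (DPP) and showed that the value function solves a Hamilton-Jacobi-Bellman (H-J-B) equation in the viscosity sense. Zhu \cite{Zhu} carried this to compact Riemannian manifolds, for a Stratonovich equation driven by smooth vector fields, each multiplied by one coordinate of the control. The uniqueness theorem of \cite{Zhu} builds on Azagra, Ferrera and Sanz \cite{AFS} and requires the noise fields to be parallel. Gao and L\"u \cite{GL} removed parallelism and allowed general dependence on the control, for a non-recursive cost, a $C^1$ drift and $C^2$ noise fields.

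The second derivative of the noise fields serves to make the It\^o correction Lipschitz. The H-J-B equation itself contains only their first derivative. Without control, the Stratonovich form is known to permit rougher coefficients; see Sussmann \cite{Sus} for a single noise and Le Bris and Lions \cite{LL} for Fokker-Planck equations with initial densities. How much regularity does the control problem need? We shall see that the answer depends on where the control acts.

\medskip
Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$. Let $U$ be a compact metric space, and $\mathcal U_{t,T}$ the set of progressively measurable $U$-valued processes on $[t,T]$. Let $M$ be a compact connected Riemannian manifold without boundary, with distance $d_M$. For $v(\cdot)\in\mathcal U_{t,T}$ the state equation is
\[
dX_s=V_0(s,X_s,v_s)\,ds+\sum_{\a=1}^dV_\a(s,X_s,v_s)\circ dW^\a_s,\qquad X_t=x\in M. \tag{1.1}
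\]
Vector fields act on functions as derivations in $x$. As in \cite{GL,Zhu}, (1.1) means that for all $\p\in C^\infty(M)$,
\[
d\p(X_s)=L^{v_s}\p\,ds+\sum_{\a=1}^dV_\a\p\,dW^\a_s,\qquad L^v:=V_0+\frac12\sum_{\a=1}^dV_\a V_\a .
\]
The cost is given by $f:[0,T]\times M\times\R\times\R^d\times U\to\R$ and $\Phi:M\to\R$. We always assume:

\smallskip
(A1) $f$ is continuous, and for some $K>0$ we have $|\Phi(x)-\Phi(x')|\le Kd_M(x,x')$ and
\[
|f(t,x,y,z,v)-f(t,x',y',z',v)|\le K\big(d_M(x,x')+|y-y'|+|z-z'|\big).
\]

(A2) $V_0,\dots,V_d$ are continuous in $(t,x,v)$. The field $V_0$ is Lipschitz in $x$, uniformly in $(t,v)$. The fields $V_1,\dots,V_d$ have first $x$-derivatives which are continuous in $(t,x,v)$.

\smallskip\noindent
Given the solution $X=X^{t,x;v}$ of (1.1), let $(Y,Z)$ solve
\[
-dY_s=f(s,X_s,Y_s,Z_s,v_s)\,ds-Z_s\,dW_s,\qquad Y_T=\Phi(X_T). \tag{1.2}
\]
The cost and the value function are
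\[
J(t,x;v):=Y_t,\qquad u(t,x):=\operatorname*{ess\,inf}_{v\in\mathcal U_{t,T}}J(t,x;v).
\]

We say that the \emph{noise is uncontrolled} if $V_\a(t,x,v)=\pm\s_\a(t,x)$ for $1\le\a\le d$, each sign being a Borel function of $v$ only. Consider three alternative conditions, with bounds uniform in $(t,v)$.

\smallskip
(B1) The noise is uncontrolled and $V_0$ does not depend on $v$.

(B2) The noise is uncontrolled and $\s_1,\dots,\s_d$ are $C^{1,1/2}$ in $x$.

(B3) $V_1,\dots,V_d$ are $C^{1,1}$ in $x$.

\smallskip\noindent
Under any one of them we prove that (1.1) is well posed, that the DPP holds (Theorem 2.7), and that $u$ is the unique viscosity solution of the H-J-B equation (Theorem 3.4). No ellipticity, bracket or curvature condition is imposed. Theorem 4.1 shows that the exponents in (B2) and (B3) cannot be lowered, and gives the critical exponent for each control set in the model of \cite{Zhu}.

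The central results are the sufficiency of (B2) and the two sharpness statements. Under (B2) the It\^o drift is in general only $\frac12$-H\"older, so Gronwall's lemma and the structure condition of \cite{CIL} do not apply. Case (B3) is essentially the setting of \cite{GL} with a recursive cost, and its sufficiency uses only classical ideas. Case (B1) completes the classification.

The main tool is an entropy estimate for the mollified law of the controlled process. We combine it with several known devices: commutators and energy estimates as in \cite{DL,LL}, dyadic sewing as in \cite{Le}, the logarithmic functional of \cite{CD,CJ}, duality with occupation measures as in \cite{FV}, and correctors as in \cite{Ev}.

\section{Dynamic Programming Principle}

Let $G^{t,x;v}_{t,t+\d}[\eta]$ be the value at time $t$ of the solution of the BSDE in (1.2) on $[t,t+\d]$ with terminal value $\eta$. The DPP is the identity
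\[
u(t,x)=\operatorname*{ess\,inf}_{v\in\mathcal U_{t,t+\d}}G^{t,x;v}_{t,t+\d}\big[u(t+\d,X^{t,x;v}_{t+\d})\big],\qquad 0\le\d\le T-t. \tag{2.1}
\]
We use Peng's theorem \cite{Peng} in the following form, which is the one-player case of \cite{BL}. For an It\^o equation in $\R^n$ whose coefficients are continuous and uniformly Lipschitz in $x$, and for $f,\Phi$ satisfying (A1) on $\R^n$, the value function is deterministic and continuous, satisfies (2.1), and is a viscosity solution of its H-J-B equation.

Embed $M$ in $\R^n$, so that $d_M$ is equivalent to the Euclidean distance on $M$. Let $\pi$ be the nearest point projection of a thin tube onto $M$. We extend each vector field $V$ on $M$ by
\[
x\longmapsto\big(d\pi_x|_{T_{\pi(x)}M}\big)^{-1}V(\pi(x))\in T_{\pi(x)}M,
\]
multiplied by a smooth cutoff equal to $1$ on a smaller tube $\mathcal O$. The extension has compact support and the same regularity as $V$. On $\mathcal O$ it annihilates $\operatorname{dist}^2(\cdot,M)$ and satisfies $V(\p\circ\pi)=(V\p)\circ\pi$. Equation (1.1) becomes an It\^o equation with drift $V_0+\frac12\sum(DV_\a)V_\a$ and diffusion coefficients $V_\a$. Unlabelled sums over $\a$ run from $1$ to $d$.

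\st{Lemma 2.1.} {\it Suppose that $V_0,\dots,V_d$ have jointly continuous $x$-derivatives of all orders. Then (1.1) has a unique solution, and $u$ is deterministic and continuous, satisfies (2.1), and is a viscosity solution in the sense of Definition 3.1.}

\st{Proof:} Extend $f$ to $x\in\R^n$ by $\min_{x'\in\overline{\mathcal O}}\{f(t,\pi(x'),y,z,v)+C|x-x'|\}$ with $C$ large, and extend $\Phi$ likewise. Peng's theorem applies to the extended problem. A solution $X$ starting in $\mathcal O$ keeps its distance from $M$, and $\pi(X)$ solves (1.1). So the extended value function equals $u(t,\pi(x))$ on $\mathcal O$. All assertions follow, the last by using the test functions $\p(t,\pi(x))$. \eop

The next three lemmas are set in Euclidean space, on an arbitrary filtered probability space $(\Omega,(\mathcal G_r),P)$ carrying a Brownian motion $W$. All times lie in $[0,T]$.

Let $\rho(z)=c_n(1+|z|^2)^{-n-2}$ have integral one. For a kernel such as $\rho$ and $k\ge1$, write $\rho_k(z)=2^{kn}\rho(2^kz)$. Then
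\[
|D^i\rho_k(z)|\le C_i(2^{-k}+|z|)^{-i}\rho_k(z),\qquad\int|z|\rho_k(z)\,dz\le C2^{-k}. \tag{2.2}
\]
The Fourier transform $\hat\rho$ is $C^{n+1}$ and $\hat\rho(0)=1$. Choose a real even $\hat\kappa\in C_c^{n+1}$ equal to $1/\hat\rho$ on a small ball about $0$; then $\kappa\in L^1$. Choose a real Schwartz function $\phi$ of integral one with $\hat\phi$ supported in that ball. Put
\[
S_kg=\phi_k*g,\qquad\Delta_1=S_1,\qquad\Delta_k=S_k-S_{k-1}\quad(k\ge2),
\]
where convolutions act in space only. If $g$ is bounded and $\bar g$ is $S_kg$ or $\Delta_kg$, then
\[
\bar g=\rho_k*(\kappa_k*\bar g),\qquad\|\kappa_k*\bar g\|_\infty\le C\|\bar g\|_\infty. \tag{2.3}
\]
If moreover $g$ has H\"older seminorm $[g]_\gamma<\infty$, $0<\gamma\le1$, then for $k\ge2$
\[
\|g-S_kg\|_\infty+\|\Delta_kg\|_\infty+2^{-k}\|\nabla\Delta_kg\|_\infty\le C2^{-\gamma k}[g]_\gamma. \tag{2.4}
\]

\st{Lemma 2.2.} {\it Let $\s_1(r,x),\dots,\s_d(r,x)$ be continuous vector fields, bounded by $K_1$ and $K_1$-Lipschitz in $x$. Fix $k\ge1$. Let $dX_r=b_r\,dr+\sum\Sigma^\a_r\,dW^\a_r$ on $[s,t]$, where $X_s$ takes values in a fixed ball of radius one and $b,\Sigma^\a$ are progressively measurable with
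\[
|b_r|\le K_1,\qquad|\Sigma^\a_r-\s_\a(r,X_r)|\le K_12^{-k}.
\]
Set $\tau=t-s$ and
\[
q(r,y)=E\rho_k(X_r-y),\qquad\ell=\log q,\qquad F_k=\sum_\a\int_s^t\!\!\int(\s_\a\ell)^2q\,dy\,dr.
\]
Then, with $C$ depending only on $n,d,K_1,T$:

(i) $F_k\le C(k+2^k\tau)$;

(ii) if $g(r,x)$ is bounded and Borel, and $\bar g$ is $S_kg$ or $\Delta_kg$, then}
\[
\Big|E\int_s^t(\s_\a\bar g)(r,X_r)\,dr\Big|\le C\|\bar g\|_\infty\big(\tau+\sqrt{\tau F_k}\big).
\]

\st{Proof:} We may centre the ball at $0$. Write
\[
\mathcal A_r\p=b_r\cdot\nabla\p(X_r)+\frac12\sum_\a\langle D^2\p(X_r)\Sigma_r^\a,\Sigma_r^\a\rangle .
\]
The function $q$ is positive, smooth in $y$ and absolutely continuous in $r$. By (2.2) and It\^o's formula,
\[
|\nabla\ell|\le C2^k,\qquad\partial_rq(r,y)=E\mathcal A_r[\rho_k(\cdot-y)],\qquad|\partial_rq|\le C4^kq.
\]
Since $E|X_r|\le C$, we have $\int|y|q\,dy\le C$ and $\inf_rq(r,0)>0$. In particular $|\ell|\le C_k(1+|y|)$, which justifies Fubini's theorem below.

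The entropy $\mathcal E(r)=\int q\ell\,dy$ is at most $\log\|\rho_k\|_\infty\le Ck$. It is at least $-C$, because the relative entropy of $q$ with respect to the probability density proportional to $e^{-|y|}$ is nonnegative. Put $\psi_r=\rho_k*\ell(r,\cdot)$. As $\int\partial_rq\,dy=0$, we obtain
\[
-E\int_s^t\mathcal A_r\psi_r\,dr=\mathcal E(s)-\mathcal E(t)\le Ck. \tag{2.5}
\]
The first order part of $\mathcal A_r\psi_r$ is bounded by $C2^k$. For the second order part,
\[
\langle D^2\psi_r(X_r)\Sigma^\a_r,\Sigma^\a_r\rangle=\int\big(\Sigma^\a_r\cdot\nabla\rho_k(X_r-y)\big)\big(\Sigma^\a_r\cdot\nabla\ell(r,y)\big)\,dy.
\]
Here $|\Sigma^\a_r-\s_\a(r,y)|\le K_1(2^{-k}+|X_r-y|)$. By (2.2), replacing both factors $\Sigma^\a_r$ by $\s_\a(r,y)$ changes the integral by at most $C2^k$. Since $E\nabla\rho_k(X_r-y)=-\nabla q(r,y)$, the new integral has expectation $-\int(\s_\a\ell)^2q\,dy$. So (2.5) gives (i).

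For a bounded Borel function $w$, replacing $\s_\a(r,X_r)$ by $\s_\a(r,y)$ in the same way yields
\[
\Big|E\big[\s_\a(\rho_k*w)(r,X_r)\big]+\int w\,(\s_\a\ell)\,q\,dy\Big|\le C\int|w|q\,dy. \tag{2.6}
\]
Take $w=\kappa_k*\bar g(r,\cdot)$ and integrate in $r$. Then (2.3) and the Cauchy-Schwarz inequality give (ii). \eop

Now let $\s_\a$ and $D\s_\a$ be bounded and continuous on $[0,T]\times\R^n$, $1\le\a\le d$. Let $\b(\omega,r,x)$ be a progressively measurable vector field, bounded and Lipschitz in $x$ with deterministic constants. Consider
\[
dX_r=(\b+c)(r,X_r)\,dr+\sum_\a\s_\a(r,X_r)\,dW^\a_r,\qquad c=\frac12\sum_\a(D\s_\a)\s_\a. \tag{2.7}
\]

\st{Lemma 2.3.} {\it If the $D\s_\a$ are $\frac12$-H\"older in $x$, uniformly in $r$, then two solutions of (2.7) with the same square integrable value at time $t_0$ coincide on $[t_0,T]$.}

\st{Proof:} {\it Step 1: interpolation with a smooth equation.} Let $X$ be a solution. For $N\ge2$ put $\s^N_\a=S_N\s_\a$, $\b^N=S_N\b$, $c^N=\frac12\sum(D\s^N_\a)\s^N_\a$, and
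\[
e^0_r=(\b+c-\b^N-c^N)(r,X_r),\qquad e^\a_r=(\s_\a-\s^N_\a)(r,X_r).
\]
By (2.4), $|e^0|\le C2^{-N/2}$ and $|e^\a|\le C2^{-N}$ for $\a\ge1$. For $\lambda\in[0,1]$ solve
\[
dX^\lambda_r=\big[(\b^N+c^N)(r,X^\lambda_r)+\lambda e^0_r\big]dr+\sum_\a\big[\s^N_\a(r,X^\lambda_r)+\lambda e^\a_r\big]dW^\a_r,\qquad X^\lambda_{t_0}=X_{t_0}.
\]
Then $X^1=X$, while $X^0$ depends on the chosen solution only through $X_{t_0}$.

For fixed $N$ the coefficients have bounded space derivatives of all orders. Hence the mean square derivative $\Gamma_r=\partial_\lambda X^\lambda_r$ exists and solves the linearized equation \cite[Section 2.8]{Kr}:
\[
d\Gamma_r=(h_r\Gamma_r+B_r\Gamma_r+e^0_r)\,dr+\sum_\a\big(D\s^N_\a(r,X^\lambda_r)\Gamma_r+e^\a_r\big)dW^\a_r,\qquad\Gamma_{t_0}=0.
\]
Here, evaluated at $(r,X_r^\lambda)$,
\[
B_r=D\b^N+\frac12\sum_\a(D\s^N_\a)^2,\qquad h_r=\frac12\sum_\a\sum_{k=1}^N(\s^N_\a\cdot\nabla)\Delta_kD\s_\a .
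\]
Constants below depend only on $n,d,T$ and the assumed bounds on $\b,\s_\a$. In particular $|B_r|\le C$.

{\it Step 2: the conditional mean of $h$.} We claim that for $t_0\le s<t$ and $\tau=t-s$,
\[
\Big|E\Big[\int_s^th_r\,dr\,\Big|\,\mathcal G_s\Big]\Big|\le C(N\tau+\tau^{2/3}). \tag{2.8}
\]
Let $A\in\mathcal G_s$ be an event of positive probability on which $X^\lambda_s$ lies in a fixed unit ball. Under $P(\cdot|A)$, Lemma 2.2 applies to $X^\lambda$ and $\s^N_\a$ for every $k\le N$. Together with (2.4), it bounds the expected time integral of the $k$-th term of $h$, in norm, by $C(\tau+2^{-k/2}\sqrt{k\tau})$. By (2.4) alone, the same quantity is at most $C2^{k/2}\tau$. Since $\min(a,b)\le a^{1/3}b^{2/3}$, it is at most
\[
C\tau+C\min\big(2^{k/2}\tau,\,2^{-k/2}\sqrt{k\tau}\big)\le C\tau+Ck^{1/3}2^{-k/6}\tau^{2/3}.
\]
Sum over $k\le N$. Every event in $\mathcal G_s$ is, up to a null set, a countable disjoint union of such events $A$, so (2.8) follows.

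{\it Step 3: growth of $\Gamma$ on a short interval.} Let $I\subset[t_0,T]$ be a closed interval with left endpoint $a$ and length at most $\tau_0=\theta/N$, where $\theta\in(0,1]$ is to be chosen. Put
\[
m=2^{-N/2}+\sup_{r\in I}\|\Gamma_r\|_{L^2},\qquad Q=\sup_{s<t\text{ in }I}\frac{\|\Gamma_t-\Gamma_s\|_{L^2}}{\sqrt{t-s}}.
\]
Both are finite, since $h$ is bounded for fixed $N$. Fix $s<t$ in $I$, and let $\tau=t-s$ and $H_r=(\Gamma_r-\Gamma_s)\Gamma_r^{\top}$. With the Hilbert-Schmidt product, It\^o's formula gives
\[
E|\Gamma_t-\Gamma_s|^2\le Cm^2\tau+2E\int_s^t\langle H_r,h_r\rangle\,dr. \tag{2.9}
\]
Also $H_s=0$ and $E|H_r-H_{r'}|\le3mQ|r-r'|^{1/2}$. With $r^j_i=s+i2^{-j}\tau$, set
\[
\mathcal S_j=\sum_{i=0}^{2^j-1}E\Big\langle H_{r^j_i},\int_{r^j_i}^{r^j_{i+1}}h_r\,dr\Big\rangle .
\]
Then $\mathcal S_0=0$, $\mathcal S_j\to E\int_s^t\langle H_r,h_r\rangle dr$, and
\[
\mathcal S_j-\mathcal S_{j-1}=\sum_{i\text{ odd}}E\Big\langle H_{r^j_i}-H_{r^j_{i-1}},\int_{r^j_i}^{r^j_{i+1}}h_r\,dr\Big\rangle .
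\]
Condition each term on $\mathcal G_{r^j_i}$ and use (2.8). This gives
\[
|\mathcal S_j-\mathcal S_{j-1}|\le CmQ\big(2^{-j/2}N\tau^{3/2}+2^{-j/6}\tau^{7/6}\big).
\]
Summing over $j$ and dividing (2.9) by $\tau$, we find $Q^2\le Cm^2+CmQ(1+N\sqrt{\tau_0})$. Thus $Q\le Cm(1+N\sqrt{\tau_0})$, and
\[
Q\sqrt{\tau_0}\le Cm(\sqrt\theta+\theta)\le m/2
\]
for a small $\theta$ independent of $N,\lambda,t_0$. Therefore $m\le2(2^{-N/2}+\|\Gamma_a\|_{L^2})$.

{\it Step 4: conclusion.} The interval $[t_0,(t_0+\theta/4)\wedge T]$ is a union of at most $N/4+1$ consecutive intervals as in Step 3. On it,
\[
\|X_r-X^0_r\|_{L^2}\le\sup_\lambda\|\Gamma_r\|_{L^2}\le2^{N/4+1}2^{-N/2}\longrightarrow0\qquad(N\to\infty).
\]
Two solutions with the same initial value have the same $X^0$, so they coincide on this interval. Finitely many repetitions reach $T$. \eop

For a vector field $V$ we write $\tilde V(x,x')=(V(x),V(x'))$, a vector field on the product space.

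\st{Lemma 2.4.} {\it Suppose that $\b=\s_0(r,x)+\sum\xi^\a_r\s_\a(r,x)$, where $\s_0$ is deterministic, bounded and uniformly Lipschitz in $x$, and $\xi$ is bounded and progressively measurable. Then two solutions of (2.7) starting from the same point coincide. No H\"older condition on $D\s_\a$ is needed.}

\st{Proof:} Lemma 2.2 applies in $\R^{2n}$, for every $k$, to the pair $\tilde X=(X,X')$ of solutions and the fields $\tilde\s_\a$, on any interval $[s,t]$ beginning at the initial time. We keep the notation of its proof. Now
\[
\mathcal A_r\p=\Big(\tilde\s_0\p+\sum_\a\xi_r^\a\tilde\s_\a\p+\frac12\sum_\a\tilde\s_\a\tilde\s_\a\p\Big)(r,\tilde X_r).
\]
By Lemma 2.2(i), $F^*_k:=\sup_{j\ge0}3^{-j}F_{k+j}$ is finite. Let $g$ be Borel and $C^1$ in space, with $|g|\le1$ and $|\nabla g|\le2^k$. The gradients of the partial sums of $S_kg+\sum_{j\ge1}\Delta_{k+j}g$ converge boundedly to $\nabla g$. So Lemma 2.2(ii) and (2.4) give, for $\a\ge1$,
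\[
\Big|E\int_s^t(\tilde\s_\a g)(r,\tilde X_r)\,dr\Big|\le C\sum_{j\ge0}2^{-j}\big(1+\sqrt{F_{k+j}}\big)\le C\big(1+\sqrt{F_k^*}\big). \tag{2.10}
\]

We show that $F^*_k\le Ck$. For $0\le\a\le d$ put $w_\a=\tilde\s_\a\ell$. Then $\tilde\s_\a\psi_r=\rho_k*w_\a+g_\a$, where
\[
g_\a(r,z)=\int\rho_k(z-y)\big(\tilde\s_\a(r,z)-\tilde\s_\a(r,y)\big)\cdot\nabla\ell(r,y)\,dy.
\]
By (2.2), $|g_\a|\le C$, and for $\a\ge1$ the function $g_\a$ is $C^1$ in $z$ with $|\nabla g_\a|\le C2^k$. Moreover,
\[
E(\rho_k*w_0)(\tilde X_r)=-\int q\operatorname{div}\tilde\s_0\,dy\le C,\qquad E|\rho_k*w_\a|(\tilde X_r)\le\int|w_\a|q\,dy .
\]
Using also (2.6) with $w=w_\a$, we get
\[
E\mathcal A_r\psi_r\le C+\sum_\a\Big[-\frac12\int w_\a^2q\,dy+C\int|w_\a|q\,dy+\frac12E(\tilde\s_\a g_\a)(r,\tilde X_r)\Big].
\]
Young's inequality, (2.5) and (2.10) now give $F_k\le Ck+C\sqrt{F^*_k}$ for all $k$. Apply this at $k+j$, multiply by $3^{-j}$, and use $F^*_{k+j}\le3^jF^*_k$. We obtain $F^*_k\le Ck+C\sqrt{F^*_k}$, so $F^*_k\le Ck$.

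Finally let $p_k(x,x')=\log(1+4^k|x-x'|^2)$. The functions
\[
\tilde\s_\a p_k=\frac{2\cdot4^k(x-x')\cdot(\s_\a(r,x)-\s_\a(r,x'))}{1+4^k|x-x'|^2},\qquad0\le\a\le d,
\]
are bounded by $C$. For $\a\ge1$ they are $C^1$ in space, with gradients bounded by $C2^k$. By It\^o's formula and (2.10), $Ep_k(\tilde X_t)\le C\sqrt k$. But $p_k/k\to\log4$ off the diagonal, so Fatou's lemma gives $P(X_t\ne X'_t)=0$. \eop

We return to $M$ and set $\tilde L^v=\tilde V_0+\frac12\sum\tilde V_\a\tilde V_\a$. The next lemma turns pathwise uniqueness into a smooth substitute for the distance function.

\st{Lemma 2.5.} {\it Assume one of (B1)--(B3). Let $(t_0,x_0)\in[0,T)\times M$ and $\eta>0$. There are $\Psi\in C^\infty([0,T]\times M^2)$ and $\e_0>0$ such that
\[
\Psi(t_0,x_0,x_0)<\eta,\qquad\Psi(T,x,x')>d_M(x,x'), \tag{2.11}
\]
and, with $t_1=\max(t_0-\e_0,0)$, we have $\Psi>0$ and
\[
\partial_t\Psi+\tilde L^v\Psi+K\sum_\a|\tilde V_\a\Psi|+d_M<0 \tag{2.12}
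\]
on $[t_1,T]\times M^2$ for all $v\in U$.}

\st{Proof:} It suffices to obtain (2.11), and (2.12) for $t\ge t_0$. Indeed, (2.12) then extends to some $[t_1,T]$ by compactness. At a minimum point of $\Psi$ on $[t_1,T]\times M^2$ with $t<T$, every term in (2.12) would be nonnegative. So the minimum is attained at $t=T$ and is positive.

Under (B3) the It\^o coefficients are Lipschitz. Hence $p=(|x-x'|^2+\e^2)^{1/2}$ satisfies $|\tilde L^vp|+\sum|\tilde V_\a p|+d_M\le Cp$, with $C$ independent of $\e$. Take $\Psi=Ae^{A(T-t)}p$, with $A$ large and then $\e$ small.

Under (B1) or (B2), let $\mathcal K=[t_0,T]\times M^2\times U\times[-K,K]^d$, with points $(t,z,v,\xi)$, and put
\[
\mathcal L\Psi=\partial_t\Psi+\tilde V_0(t,z,v)\Psi+\sum_\a\xi^\a\tilde\s_\a\Psi+\frac12\sum_\a\tilde\s_\a\tilde\s_\a\Psi .
\]
Let $z_0=(x_0,x_0)$. We seek a smooth $\Psi$ for which both components of
\[
\big(\mathcal L\Psi+d_M,\ \ d_M-\Psi(T,\cdot)+\Psi(t_0,z_0)-\eta/2\big)\in C(\mathcal K)\times C(M^2)
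\]
are strictly negative. Adding a constant so that $\Psi(t_0,z_0)=\eta/2$ then finishes the proof.

Suppose there is no such $\Psi$. The Hahn-Banach theorem separates the affine space of these pairs from the open cone of strictly negative pairs. We obtain finite nonnegative measures $\mu$ on $\mathcal K$ and $\nu$ on $M^2$, not both zero, whose pairing with the affine space is nonnegative. Its linear part must vanish, so for all smooth $\Psi$,
\[
\int\mathcal L\Psi\,d\mu=\int\big(\Psi(T,z)-\Psi(t_0,z_0)\big)\nu(dz), \tag{2.13}
\]
and
\[
\int d_M\,d\mu+\int d_M\,d\nu\ge\frac\eta2\,\nu(M^2). \tag{2.14}
\]
Functions of $t$ alone show that the time marginal of $\mu$ is $\nu(M^2)\,dt$. Thus $\nu\neq0$, and we normalize $\nu(M^2)=1$. Disintegrate $\mu=dt\,\mu_t(dz)\,\Pi_{t,z}(dv,d\xi)$ into Borel probability kernels, extending $\Pi$ by a fixed probability measure for $z\notin M^2$. Define
\[
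\bar\b(t,z;y)=\int\Big(V_0(t,y,v)+\sum_\a\xi^\a\s_\a(t,y)\Big)\Pi_{t,z}(dv,d\xi),\qquad y\in\R^n .
\]
By (2.13), $\mu_t$ has a weakly continuous version with $\mu_{t_0}=\d_{z_0}$ and $\mu_T=\nu$. It solves the Fokker-Planck equation on $\R^{2n}$ with diffusion matrix $\sum\tilde\s_\a\tilde\s_\a^\top$ and drift
\[
\big(\bar\b(t,z;x)+c(t,x),\ \bar\b(t,z;x')+c(t,x')\big),\qquad z=(x,x').
\]

The superposition principle \cite{Fi,Tr} states that a weakly continuous probability solution of a Fokker-Planck equation with bounded Borel coefficients is the family of marginals of a solution of the corresponding martingale problem. Realize that solution as a weak solution $(X,X')$ of the associated SDE, driven by a $d$-dimensional Brownian motion. Then $X$ and $X'$ start at $x_0$ and solve (2.7) with the same random field $\b(\omega,r,\cdot)=\bar\b(r,(X_r,X'_r);\cdot)$. By Lemma 2.3 under (B2), or Lemma 2.4 under (B1), $X=X'$. So the left side of (2.14) is zero, a contradiction. \eop

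By mollifying in $x$ in finitely many charts, choose fields $V^j_\a$ on $M$ as in Lemma 2.1 with $V^j_\a\to V_\a$ uniformly, the first $x$-derivatives also converging uniformly for $\a\ge1$. This needs only (A2). Let $X^j,J^j,u^j$ be the corresponding states, costs and value functions.

\st{Lemma 2.6.} {\it Under one of (B1)--(B3), equation (1.1) has a unique solution $X$ for every $(t,x)$ and $v\in\mathcal U_{t,T}$. There are numbers $\e_j\to0$, independent of $(t,x,v)$, such that}
\[
E\Big[\sup_{t\le s\le T}|X^j_s-X_s|^2\,\Big|\,\mathcal F_t\Big]\le\e_j. \tag{2.15}
\]

\st{Proof:} Uniqueness is classical under (B3). Otherwise it follows from Lemmas 2.3 and 2.4, after absorbing the signs into $W$ by L\'evy's theorem.

Fix $\eta\in(0,T)$. By compactness there are finitely many functions from Lemma 2.5 such that, for every $(t,x)\in[0,T-\eta]\times M$, one of them has $t\ge t_1$ and $\Psi(t,x,x)<\eta$. For large $i,j$, the generator of $(X^i,X^j)$ applied to any of these functions differs from $\tilde L^v\Psi$ by at most $\eta$. It\^o's formula, (2.12) and $\Psi>0$ give
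\[
E\Big[\int_t^Td_M(X^i_s,X^j_s)\,ds\,\Big|\,\mathcal F_t\Big]\le(1+T)\eta .
\]
For $t>T-\eta$ the left side is at most $\eta\operatorname{diam}M$. So it tends to zero as $i,j\to\infty$, uniformly in $(t,x,v)$ and in $L^\infty(\Omega)$.

Each It\^o coefficient $a$ of (1.1) is the uniform limit of its approximations. By uniform continuity, $|a(s,x,v)-a(s,x',v)|^2\le\e+C_\e d_M(x,x')$ for every $\e>0$. Doob's inequality now shows that $E[\sup_s|X^i_s-X^j_s|^2|\mathcal F_t]\to0$ with the same uniformity. The limit $X$ takes values in $M$, solves (1.1) and satisfies (2.15). \eop

\st{Theorem 2.7.} {\it Assume (A1), (A2) and one of (B1)--(B3). Then $u$ is deterministic and continuous on $[0,T]\times M$, $u^j\to u$ uniformly, and the DPP (2.1) holds.}

\st{Proof:} For two BSDEs on $[t,t']$ with $K$-Lipschitz generators $g^1,g^2$ and terminal values $\eta^1,\eta^2$, the standard estimate \cite{EPQ} reads
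\[
|Y^1_t-Y^2_t|^2\le CE\Big[|\eta^1-\eta^2|^2+\int_t^{t'}|(g^1-g^2)(s,Y^2_s,Z^2_s)|^2ds\,\Big|\,\mathcal F_t\Big]. \tag{2.16}
\]
With (A1) and (2.15) it gives $|J^j(t,x;v)-J(t,x;v)|\le C\sqrt{\e_j}$ a.s. for every $v$. Hence $|u^j-u|\le C\sqrt{\e_j}$, and $u$ is deterministic and continuous by Lemma 2.1.

Since $u$ is uniformly continuous, $E[|u^j(t+\d,X^j_{t+\d})-u(t+\d,X_{t+\d})|^2|\mathcal F_t]$ tends to zero in $L^\infty(\Omega)$, uniformly in $v$. By (2.16) we can pass to the limit in the DPP for $u^j$. \eop

\section{Viscosity solutions of the H-J-B equation on $M$}

The H-J-B equation of the problem is
\[
\left\{\begin{array}{l}
\partial_tu+\inf\limits_{v\in U}\big\{L^vu+f(t,x,u,\{V_\a u\}_{\a=1}^d,v)\big\}=0\quad\text{in }(0,T)\times M,\\[1mm]
u(T,\cdot)=\Phi .
\end{array}\right. \tag{3.1}
\]
By (A1) and (A2), its Hamiltonian is continuous in every chart.

\st{Definition 3.1.} A bounded upper semicontinuous function $w$ on $(0,T]\times M$ is a \emph{subsolution} of (3.1) if $w(T,\cdot)\le\Phi$ and
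\[
\partial_t\p+\inf_{v\in U}\big\{L^v\p+f(t,x,w,\{V_\a\p\}_{\a=1}^d,v)\big\}\ge0
\]
at each local maximum point of $w-\p$ in $(0,T)\times M$, for every $\p\in C^{1,2}$. \emph{Supersolutions} are defined with lower semicontinuity, local minima and the reversed inequalities. A \emph{viscosity solution} is a function in $C([0,T]\times M)$ which is both.

\medskip
We use the following stability property \cite[Section 6]{CIL}. If continuous Hamiltonians converge locally uniformly, then the upper and lower relaxed limits of a uniformly bounded sequence of solutions satisfy the interior subsolution and supersolution inequalities, respectively, of the limit equation.

\st{Theorem 3.2.} {\it Assume (A1), (A2) and one of (B1)--(B3). Then $u$ is a viscosity solution of (3.1).}

\st{Proof:} By Lemma 2.1, $u^j$ solves (3.1) for the fields $V^j_\a$. The Hamiltonians converge locally uniformly in charts, and $u^j\to u$ uniformly by Theorem 2.7. Stability gives the result. \eop

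\st{Theorem 3.3.} {\it Assume (A1), (A2) and one of (B1)--(B3). If $u_1$ is a subsolution and $u_2$ a supersolution of (3.1), then $u_1\le u_2$ on $(0,T]\times M$.}

\st{Proof:} Fix $(t_0,x_0)\in(0,T)\times M$ and $\eta,\e>0$. Take $\Psi$ and $t_1<t_0$ from Lemma 2.5. Let $m$ be the maximum over $(t_1,T]\times M^2$ of
\[
e^{K(t-T)}\big(u_1(t,x)-u_2(t,x')\big)-K\Psi(t,x,x')-\frac{\e}{t-t_1},
\]
attained at $(\hat t,\hat x,\hat x')$. Suppose $m>0$. Then $\hat t<T$ by (A1) and (2.11). Put
\[
\p=e^{K(T-t)}\Big(K\Psi+\frac\e{t-t_1}+m\Big)>0.
\]
The function $u_1(t,x)-u_2(t,x')-\p$ has maximum $0$ at $(\hat t,\hat x,\hat x')$.

Work in charts around $\hat x$ and $\hat x'$, and let $A$ be the Hessian of $\p$ in $(x,x')$ at the maximum point. For each $\d>0$, the parabolic theorem of sums \cite[Theorem 8.3]{CIL} gives
\[
(a_1,D_x\p,P_1)\in\overline{\mathcal P}^{2,+}u_1(\hat t,\hat x),\qquad(a_2,-D_{x'}\p,P_2)\in\overline{\mathcal P}^{2,-}u_2(\hat t,\hat x')
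\]
with
\[
a_1-a_2=\partial_t\p,\qquad\begin{pmatrix}P_1&0\\0&-P_2\end{pmatrix}\le A+\d A^2 .
\]
The one-sided bounds on time derivatives required by that theorem follow from the viscosity inequalities after reversing time.

Choose $v$ attaining the infimum in the inequality for $u_2$, use it in the inequality for $u_1$, and subtract. Apply the matrix inequality to the vectors $\tilde V_\a(\hat t,\hat x,\hat x',v)$. The two $z$-arguments of $f$ differ by $\{\tilde V_\a\p\}_{\a=1}^d$, and the two $y$-arguments differ by $\p$. Letting $\d\to0$, we obtain at $(\hat t,\hat x,\hat x')$
\[
0\le\partial_t\p+K\p+Kd_M+\max_{v\in U}\Big\{\tilde L^v\p+K\sum_\a|\tilde V_\a\p|\Big\}.
\]
Since $\partial_t\p+K\p\le Ke^{K(T-t)}\partial_t\Psi$, the right side is negative by (2.12). This contradiction shows that $m\le0$.

Evaluate at $(t_0,x_0,x_0)$ and let $\e\to0$. We get $u_1(t_0,x_0)-u_2(t_0,x_0)\le Ke^{KT}\eta$, and $\eta$ is arbitrary. At $t=T$ the claim is part of Definition 3.1. \eop

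Theorems 3.2 and 3.3, with continuity at $t=0$, give the main result.

\st{Theorem 3.4.} {\it Assume (A1), (A2) and one of (B1)--(B3). Then (3.1) has exactly one viscosity solution, namely the value function $u$.}

\section{Optimality of the exponents}

The model of \cite{Zhu} is the special case
\[
U\subset\R^{d+1}\text{ compact},\qquad V_\a(t,x,v)=v_\a\bar V_\a(t,x),\quad0\le\a\le d. \tag{4.1}
\]
We exclude the noiseless case in which $v_1=\dots=v_d=0$ on all of $U$. Define
\[
\gamma(U)=\left\{\begin{array}{ll}
0&\text{if }v_0,|v_1|,\dots,|v_d|\text{ are constant on }U,\\
1/2&\text{if }|v_1|,\dots,|v_d|\text{ are constant on }U\text{ and }v_0\text{ is not},\\
1&\text{otherwise}.
\end{array}\right.
\]
We write $C^{1,0}$ for $C^1$.

\st{Theorem 4.1.} {\it Fix such a set $U$ and consider (4.1).

(i) If (A1) and (A2) hold and $\bar V_1,\dots,\bar V_d$ are $C^{1,\gamma(U)}$ in $x$, uniformly in $t$, then the conclusions of Theorems 2.7, 3.3 and 3.4 hold.

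(ii) Let $0\le\gamma<\gamma(U)$. On a flat torus of dimension $2$ or $3$ there are a smooth $\bar V_0$, fields $\bar V_1,\dots,\bar V_d\in C([0,T];C^{1,\gamma})$ and a smooth $f=f(x)$ such that (3.1) with $\Phi=0$ has no viscosity solution, and the conclusion of Theorem 3.3 fails. The fields can be chosen independent of $t$ if $\gamma(U)=1/2$, or if the vectors $(v_1^2,\dots,v_d^2)$, $v\in U$, do not lie on one line through the origin.}

\medskip
For (ii) we use a rapidly oscillating noise field. A feedback in phase with the oscillation turns its It\^o correction into a drift of fixed sign, which is the content of the next lemma.

Let $0<\b<1$, and let $\chi\in C_c^\infty((-1,1))$ equal $1$ on $[-\frac12,\frac12]$. For $(x_1,w,r)\in\R^3$ set
\[
\theta_k=2^kx_1+4^kw,\qquad a=\sum_{k\ge2}2^{-\b k}\chi(r+k)\sin\theta_k,\qquad V=\partial_{x_1}+a\,\partial_r .
\]

\st{Lemma 4.2.} {\it Let $I$ be a compact interval of positive length. Let either $\mathcal D=\partial_w$, or $\mathcal D=\partial_{x_1}^2$ and $I\subset[0,\infty)$. There are $c>0$, $r_0<0$ and a smooth function $R$, $2\pi$-periodic in $x_1$ and $w$, such that on $\{r\le r_0\}$ the difference $R-r$ is bounded and}
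\[
\max_{b\in I}\,(VV+b\mathcal D)R\ge c\,2^{-(1-\b)r}.
\]

\st{Proof:} We work on $\{r\le-2\}$ and write $\lambda=2^{-r}$, $\chi_k=\chi(r+k)$. At each point at most two consecutive $\chi_k$ are nonzero, and $\lambda$ is comparable to $2^k$ on the support of $\chi_k$. Say that $g$ has \emph{order} $s$ if $|\partial_{x_1}^i\partial_w^j\partial_r^lg|\le C_{ijl}\lambda^{s+i+2j}$ for all $i,j,l$. Thus $a$ has order $-\b$, and $\mathcal D$ raises the order by $2$.

Fix an interior point $\bar b$ of $I$ and write
\[
VV+b\mathcal D=\mathcal B_0+(b-\bar b)\mathcal D+\mathcal B_1,
\]
\[
\mathcal B_0=\partial_{x_1}^2+\bar b\mathcal D,\qquad\mathcal B_1=(\partial_{x_1}a+a\,\partial_ra)\partial_r+2a\,\partial_{x_1}\partial_r+a^2\partial_r^2 .
\]
The operator $\mathcal B_1$ raises the order by $1-\b$. The operator $\mathcal B_0$ multiplies $e^{i(\xi x_1+\omega w)}$ by a number of modulus at least $\xi^2$. We have $\mathcal De^{i\theta_k}=\d4^ke^{i\theta_k}$, with $\d=i$ or $\d=-1$. Hence
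\[
R_1=\sum_{k\ge2}2^{-(1+\b)k}\chi_k\operatorname{Re}\frac{e^{i\theta_k}}{1-\bar b\d}
\]
has order $-1-\b$ and satisfies $\mathcal B_0R_1=-\partial_{x_1}a$. Put
\[
g=\mathcal DR_1=\sum_{k\ge2}2^{(1-\b)k}\chi_k\operatorname{Re}\frac{\d e^{i\theta_k}}{1-\bar b\d},
\]
and split $\lambda^{\b-1}g^2=g_0+g_1$, where $g_0$ is the mean over $x_1$. Then
\[
g_0=\frac{\lambda^{\b-1}}{2|1-\bar b\d|^2}\sum_{k\ge2}4^{(1-\b)k}\chi_k^2\ge c'\lambda^{1-\b}
\]
for some $c'>0$. The remainder $g_1$ is a sum of modes with phases $\pm2\theta_k$ and $\pm(\theta_{k+1}\pm\theta_k)$. Their amplitudes depend only on $r$, have order $1-\b$ uniformly in $k$, and vanish outside the support of $\chi_k$. Their $x_1$-frequencies have modulus at least $2^k$. Inverting $\mathcal B_0$ mode by mode, we find a real $R_2$ of order $-1-\b$ with $\mathcal B_0R_2=-g_1$.

Take $R=r+R_1+\eta R_2$ and, at each point, $b=\bar b+\eta\lambda^{\b-1}g$. Since $\lambda^{\b-1}g$ is bounded, $b\in I$ for small $\eta>0$. We obtain
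\begin{align*}
(VV+b\mathcal D)R&=\eta g_0+\eta^2\lambda^{\b-1}g\,\mathcal DR_2+a\,\partial_ra+\mathcal B_1(R_1+\eta R_2)\\
&\ge(c'\eta-C\eta^2)\lambda^{1-\b}-C.
\end{align*}
Choose $\eta$ small and then $r_0$ sufficiently negative. \eop

\st{The proof of Theorem 4.1.} In (i), the values $\gamma(U)=0,\frac12,1$ give (B1), (B2), (B3) respectively. We prove (ii).

{\it Step 1: the fields.} Each coordinate of the torus has period $2\pi$. We distinguish three cases, relabelling the noise fields if necessary. Fields not mentioned are zero.

(a) If $\gamma(U)=1/2$, we may assume $v_1\ne0$. Take $M=\mathbb T^3$ with coordinates $(x_1,x_2,w)$, and $m=2$, $\bar V_0=\mathcal D=\partial_w$, $\bar V_1=V$.

(b) If the vectors $(v_1^2,\dots,v_d^2)$ do not lie on a line through $0$, we may assume that the pairs $(v_1^2,v_2^2)$ do not. Take $M=\mathbb T^2$ with coordinates $(x_1,x_2)$, and $w=0$, $m=1$, $\bar V_1=V$, $\bar V_2=\partial_{x_1}$, $\mathcal D=\partial_{x_1}^2$.

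(c) In the remaining case we may assume that $v_1^2$ is not constant. Take $M=\mathbb T^2$, and $w=t$, $m=1$, $\bar V_1=V$, $\mathcal D=\partial_w$.

In all cases fix $\b\in(m\gamma,1)$ and put $x_2=2^{mr}$ for $0<x_2<1$. Then $V=\partial_{x_1}+h\,\partial_{x_2}$ with $h=m(\log2)\,x_2a$. We set $h=0$ for the other values of $x_2\in(-\pi,\pi]$.

The $k$-th term $h_k$ of $h$ is smooth and is supported where $x_2$ is comparable to $2^{-mk}$. It has size $O(2^{-(m+\b)k})$, and each derivative on $M$ costs a factor $O(2^{mk})$. So $\|h_k\|_{C^1}\le C2^{-\b k}$ and $\|h_k\|_{C^2}\le C2^{(m-\b)k}$. By interpolation,
\[
\|h_k\|_{C^{1,\gamma}}\le C2^{(m\gamma-\b)k},
\]
uniformly in $t$. This is summable, so $V\in C([0,T];C^{1,\gamma})$.

{\it Step 2: escape from $x_2=0$.} The operator $\partial_t+L^v$ is affine in $(v_0,v_1^2,\dots,v_d^2)$. On functions of $(x_1,w,r)$ it equals
\[
\tfrac12v_1^2VV+v_0\mathcal D,\qquad\tfrac12v_1^2VV+\tfrac12v_2^2\mathcal D,\qquad\tfrac12v_1^2VV+\mathcal D
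\]
in cases (a), (b), (c) respectively. In each case there are $p_0>0$ and an interval $I$ as in Lemma 4.2 such that, for every $b\in I$, some convex combination of these operators equals $p(VV+b\mathcal D)$ with $p\ge p_0$. Hence at each point with $r\le r_0$ some $v\in U$ satisfies $(\partial_t+L^v)R\ge p_0c\,2^{-(1-\b)r}$.

The function $\Xi=2^{(1-\b)R}$ is comparable to $2^{(1-\b)r}$. By convexity of the exponential, the same $v$ satisfies
\[
(\partial_t+L^v)R\ge0,\qquad(\partial_t+L^v)\Xi\ge c_1 \tag{4.2}
\]
with a constant $c_1>0$. Choose $\varrho\in(0,\frac12)$ so small that $r\le r_0$, $R\le0$ and $\Xi\le c_1T/4$ whenever $0<x_2\le\varrho$.

{\it Step 3: barriers.} Let $\zeta:(0,2)\to[0,1]$ be smooth, equal to $1$ on $(0,\varrho/2]$ and to $0$ on $[\varrho,2)$. Let $\omega\ge0$ be smooth on $(0,2)$, zero on $(0,1]$, and tend to $+\infty$ at $2$. For $0<\e\le1$, $0<t\le T$ and $0<x_2<2$, put
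\[
\Theta=\zeta(x_2)\Big(\frac{c_1T}4-\Xi-c_1(T-t)-\e R\Big)+\e\,\omega(x_2)+\frac\e t .
\]
On $\{\varrho/2\le x_2\le\varrho\}$, the operator $\partial_t+L^v$ applied to the first term is bounded by a constant $\Lambda$ independent of $\e$ and $v$. Choose a smooth $f=f(x_2)\le0$, supported in $(0,1)$, with $f\le-\Lambda$ on $[\varrho/2,\varrho]$. We have $L^v\omega=0$, because $h=0$ for $x_2\ge\frac12$. Together with (4.2), this gives
\[
\partial_t\Theta+\inf_{v\in U}L^v\Theta+f\le-\e/t^2<0 .
\]
Also $\Theta(T,\cdot)\ge0$, and $\Theta\to+\infty$ as $t\to0$, $x_2\to0$ or $x_2\to2$.

If $u_1$ is any subsolution, then $u_1-\Theta$ attains its maximum, and can do so only at $t=T$. So $u_1\le\Theta$. Letting $\e\to0$ gives
\[
u_1(T/2,x)\le-c_1T/4\qquad\text{for }0<x_2\le\varrho/2. \tag{4.3}
\]
On $\{-1<x_2<0\}$ both $h$ and $f$ vanish. There $\Theta'=-\e/t-\e/(|x_2|(1+x_2))$ is negative, satisfies $(\partial_t+L^v)\Theta'=\e/t^2$ for all $v$, and tends to $-\infty$ as $t\to0$, $x_2\to0$ or $x_2\to-1$. The same argument shows that every supersolution $u_2$ satisfies
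\[
u_2(T/2,x)\ge0\qquad\text{for }-1<x_2<0. \tag{4.4}
\]
No function continuous across $\{x_2=0\}$ satisfies both (4.3) and (4.4). Hence (3.1) has no viscosity solution.

Finally, the approximate value functions satisfy $|u^j|\le\|f\|_\infty(T-t)$. By Lemma 2.1 and stability, their relaxed limits $\overline u\ge\underline u$ are a subsolution and a supersolution respectively. If $\overline u\le\underline u$, they would be one continuous function satisfying (4.3) and (4.4). So comparison fails. \eop

\st{Remark 4.3.} The examples disprove comparison and the existence of a continuous solution. They do not exhibit two different continuous solutions. In case (c) the field depends on time, and we make no claim about the critical exponent for time-independent fields in that case.

\end{document}
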